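# Disturbance Estimation Without Disturbance Bounds: Exact Limits for Legged Robots Under Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact measurements, dynamic-gain observers estimate the disturbance on a legged robot at a predefined rate without knowing any bound on it. We determine how much vanishing measurement noise is compatible with this property. We assume a known smooth model, bounded motions and inputs, and a disturbance whose value and derivative have unknown bounds. The noise is bounded and may affect position as well as velocity. It is specified by a family of null sequences that bound its RMS level on consecutive unit intervals.

Among all deterministic causal observers, asymptotic convergence is achievable if and only if this family is covered by countably many *weakly compact* subsets of $c_0$. It can be combined with predefined noise-free convergence to zero if and only if the family is covered by countably many *norm-compact* subsets. Hence no observer tolerates all vanishing noise, and every observer with predefined convergence to zero has unbounded error under some noise of arbitrarily small amplitude and energy. In contrast, an explicit observer with three states per coordinate converges under every bounded finite-energy noise. For convex comparison functions and regular rates, we also find the sharp decay threshold for the noise.

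## I. Introduction

A legged robot usually infers external forces from its own motion, for example through its generalized momentum [2]. This amounts to differentiating a measured signal, so sensor noise limits the accuracy.

Li, Cai, Zuo, Zhu and Ding [1] proposed an observer whose gain follows an increasing schedule. With an unbounded schedule, its error tends to zero at a rate chosen by the designer, and no bound on the disturbance or its derivative is needed. They left measurement noise as an open direction.

Much is known when a derivative bound is available. Levant's differentiator is exact and robust [3], and Seeber and Haimovich found the optimal worst-case errors, first for order one [4] and recently for all orders [5]. Without such a bound, one uses growing gains [1], [6] or adaptive gains [7], [8]. On the negative side, a class of prescribed-time algorithms is arbitrarily sensitive to noise near the deadline [9], and ill-posed problems admit no worst-case regularization that ignores the noise level [10].

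These results do not decide whether an observer that knows no bound can converge when the noise dies out. The standard lower-bound argument [3], [4] exhibits two signals with the same measurement, and it does not suffice here. If two admissible motions explain the same data up to vanishing noise, their disturbances agree asymptotically (Remark 3.1).

In this study we answer the question for all deterministic causal observers, under the model and boundedness assumptions of Section II. The contributions are as follows.

(1) We characterize the families of vanishing noise levels under which convergence is possible. The condition is weak compactness in $c_0$, up to countable unions (Theorem 3.1).

(2) We show that predefined convergence to zero replaces weak compactness by norm compactness, whatever the rate (Theorem 3.2). For a convex comparison function and a regular rate, we identify the critical noise decay (Theorem 3.3).

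(3) We give a finite-dimensional observer that converges, with bounded gains, under every bounded finite-energy noise (Theorem 4.1). No observer with predefined convergence to zero can do this.

To our knowledge these characterizations are new, but several tools are borrowed. Differentiation by convex optimization appears in [11]. Raising a parameter until the data stop contradicting it is an idea from identification in the limit [12] and universal adaptive control [13]. Countable unions of closed sets play a similar role in hypothesis testing [14]. Theorem 4.1 uses Levant's injection [3], the Lyapunov function of [15], and a dissipation argument of the kind used for fixed gains in [16].

Section II formulates the problem. Section III gives the observers and the matching lower bounds. Section IV treats examples, and Section V concludes.

## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_I$ is the $L^2$ norm on an interval $I$. Time starts at $0$, sequences are indexed by $j\ge0$, and $t_j=j+\frac12$. We write $\lfloor s\rceil^{1/2}=|s|^{1/2}\operatorname{sign}s$. The set-valued sign is $\operatorname{Sgn}$, with $\operatorname{Sgn}0=[-1,1]$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

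The space of real null sequences with the supremum norm is $c_0$, and $c_0^+$ is its nonnegative cone. On bounded subsets of $c_0$, the weak topology is that of pointwise convergence. By Tychonoff's theorem, a bounded subset of $c_0$ is therefore weakly compact exactly when it is pointwise closed in the space of all real sequences.

### B. Problem formulation

Consider the model used in [1],
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)=S^\top\tau+J(q)^\top F+d(t),\qquad q\in\mathbb R^{6+n}. \tag{1}$$
Here $\tau$ denotes the joint torques, $F$ the ground reaction forces (zero for swing feet), and $d$ the disturbance. Put $x=(q,\dot q,\tau,F)$.

**Property 2.1.** The maps $M,C,G,J$ are known and continuously differentiable, $M$ is positive definite, and $\dot M=C+C^\top$.

**Assumption 2.1.** The signal $x$ is bounded and measurable, $\dot q$ is locally absolutely continuous, and (1) holds almost everywhere. The disturbance is continuously differentiable, with
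$$d_{\rm m}=\sup_t\|d(t)\|<\infty,\qquad L=\sup_t\|\dot d(t)\|<\infty .$$

Such a motion is called *admissible*. None of its bounds is known to the observer.

The measurement is $y=x+\eta$, where the noise $\eta$ is always bounded and measurable. An *observer* is any map $y\mapsto\hat d$ such that $\hat d(t)$ depends only on $y|_{[0,t]}$. It need not be continuous or finite-dimensional. Its error is $\tilde d=\hat d-d$.

**Definition 2.1 (Predefined convergence).** A *rate* is a continuous, strictly increasing, unbounded function $\rho:[0,\infty)\to(0,\infty)$. An observer has *predefined convergence* at rate $\rho$ if there are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ such that, for $\eta=0$ and every admissible motion,
$$\|\tilde d(t)\|\le\frac{\alpha_1(\|\tilde d(0)\|)+\alpha_2(d_{\rm m})+\alpha_3(L)}{\rho(t)},\qquad t>0. \tag{2}$$

**Remark 2.1.** This is the objective of [1] in the case where it forces the error to zero. Bounded schedules, such as those in the experiments of [1], guarantee only ultimate boundedness and are not covered. Our lower bounds also hold if the $\alpha_i$ depend on a bound for $x$, because all test motions stay in one bounded set.

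Fix a constant rest state $x^*=(q^*,0,\tau^*,F^*)$, and let $d^*$ be the constant disturbance that (1) assigns to it. For a balanced stance, $d^*=0$.

**Definition 2.2 (Noise levels).** For $a\in c_0^+$, let $\mathcal N(a)$ be the set of noises with $\|\eta\|_{[j,j+1]}\le a_j$ for all $j$. Let $A\subset c_0^+$ be nonempty.

- An observer *tolerates* $A$ if $\tilde d(t)\to0$ for every admissible motion, every $a\in A$ and every $\eta\in\mathcal N(a)$.
- It *diverges on* $A$ if there are $a\in A$ and a smooth noise, with $\|\eta(t)\|\le a_j$ on each $[j,j+1]$, such that $y=x^*+\eta$ gives $\limsup_{t\to\infty}\|\hat d(t)\|=\infty$.

The designer knows $A$, but not which $a\in A$ applies.

**Objective.** Characterize the families $A$ that can be tolerated, with and without (2).

The answers are the following two conditions.

**(W)** $A$ is contained in a countable union of weakly compact subsets of $c_0$.

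**(C)** $A$ is contained in a countable union of norm-compact subsets of $c_0$.

**Remark 2.2.** Condition (C) holds exactly when a single $\nu\in c_0^+$ satisfies $a_j=O(\nu_j)$ for every $a\in A$. Indeed, the sets $\{a:|a_j|\le N\nu_j\ \forall j\}$ are compact. Conversely, each compact set $A_i$ has an envelope $\nu^i_j=\max_{a\in A_i}|a_j|$ in $c_0^+$, and one can take $\nu=\sum_i2^{-i}\nu^i/(1+\sup_j\nu^i_j)$.

## III. Observer Design and Convergence Limits

We first design an observer with a free gain. We then build the test motions for the lower bounds and prove the characterizations.

### A. Observer Design

Define
$$P(x)=M(q)\dot q,\qquad B(x)=S^\top\tau+J(q)^\top F+C(q,\dot q)^\top\dot q-G(q).$$
By (1) and Property 2.1,
$$\tfrac{\mathrm d}{\mathrm dt}P(x)=B(x)+d. \tag{3}$$
Put $\eta_P=P(y)-P(x)$ and $\eta_B=B(y)-B(x)$. Since $x$ and $y$ are bounded, there is an unknown constant $K$ with
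$$\|\eta_P(t)\|\le K\|\eta(t)\|,\qquad \|\eta_B(t)\|\le K\|\eta(t)\|. \tag{4}$$

The observer works with the available signal
$$z(t)=P(y(t))-\int_0^tB(y(s))\,\mathrm ds .$$
At time $t>0$ it selects a gain $k>0$ and a window $I=[t-h,t]$, where $0<h\le\min\{1,t\}$.

Let $\mathcal G_k$ be the set of functions $I\to\mathbb R^{6+n}$ with $k$-Lipschitz derivative. This set is convex. It is also closed in $L^2(I)$, being the sum of the affine functions and a compact set. Let $g$ be the $L^2$ projection of $z|_I$ onto $\mathcal G_k$. The estimate and the residual are
$$\hat d(t)=\dot g(t),\qquad r(t)=\|z-g\|_I. \tag{5}$$

**Lemma 3.1.** For every $\delta\in(0,h]$,
$$\|\tilde d(t)\|\le\tfrac12(k+L)\delta+4\delta^{-3/2}\big(r(t)+2K\|\eta\|_I\big). \tag{6}$$
If $k\ge L$, then $r(t)\le2K\|\eta\|_I$. If $\eta=0$, then $r(t)\le Lh^{5/2}/8$.

**Proof.** By (3), on $I$ we have
$$z(s)=f(s)+\eta_P(s)-\int_{t-h}^s\eta_B$$
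for a primitive $f$ of $d$. By (4) and $h\le1$, $\|z-f\|_I\le2K\|\eta\|_I$.

If $k\ge L$, then $f\in\mathcal G_k$, which gives the first residual bound. For the second, note that the tangent line to $f$ at the midpoint of $I$ lies in $\mathcal G_k$ and is uniformly within $Lh^2/8$ of $f$.

On $[t-\delta,t]$, define the weight
$$\omega(s)=6\delta^{-3}(s-t+\delta)(t-s). \tag{7}$$
It is nonnegative, vanishes at both endpoints, and satisfies
$$\int\omega=1,\qquad \int(t-s)\,\omega(s)\,\mathrm ds=\frac\delta2,\qquad \int\dot\omega^2=12\delta^{-3}.$$
For $e=g-f$, integration by parts gives
$$\tilde d(t)=\dot e(t)=\int\omega(s)\big(\dot e(t)-\dot e(s)\big)\mathrm ds-\int\dot\omega(s)e(s)\,\mathrm ds .$$
The function $\dot e$ is $(k+L)$-Lipschitz, and $\|e\|_I\le r(t)+2K\|\eta\|_I$. The Cauchy–Schwarz inequality now gives (6). ∎

**Remark 3.1.** Suppose a bound $k\ge L$ is known. Keep this gain and take $h=1$. For any $a\in c_0^+$ and $\eta\in\mathcal N(a)$, Lemma 3.1 gives $\limsup\|\tilde d\|\le k\delta$ for every $\delta\in(0,1]$, so $\tilde d\to0$. Applying this to two motions at once shows that data with vanishing noise determine the disturbance asymptotically.

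Without a known bound, one option is to schedule the gain.

**Lemma 3.2.** Let $k(t)>0$ tend to infinity, and use (5) with $h(t)=\min\{1,t,1/(2k(t))\}$ and $\hat d(0)=0$.

(a) Let $\eta=0$ and $t>0$. Then $\tilde d(t)=0$ if $L\le k(t)$, and $\|\tilde d(t)\|\le L/k(t)$ otherwise.

(b) If $k(t)^{3/2}\|\eta\|_{[t-h(t),t]}\to0$, then $\tilde d(t)\to0$.

**Proof.** (a) If $L\le k$, then $r=0$, and we let $\delta\to0$ in (6). Otherwise, $\delta=h$ gives $\|\tilde d\|\le Lh+Lh/2\le L/k$.

(b) For large $t$ we have $k\ge L$ and $h=1/(2k)$. For fixed $\theta\in(0,\frac12]$, the choice $\delta=\theta/k$ gives
$$\|\tilde d(t)\|\le\theta+16K\theta^{-3/2}k^{3/2}\|\eta\|_I .$$
Let $t\to\infty$ and then $\theta\to0$. ∎

### B. Test Motions

Fix a smooth curve $\sigma:\mathbb R\to\mathbb R^{6+n}$ with $\sigma(0)=q^*$ and $\sigma'(0)\ne0$. For instance, it may move the trunk while the stance feet stay in place. Put $m_0=\|M(q^*)\sigma'(0)\|>0$. Fix also a smooth function $\psi$ with compact support in $(-\frac12,\frac12)$, such that $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$.

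A *pulse* of height $H>0$ and width $\delta\in(0,1]$ on $[j,j+1]$ is the motion
$$q=\sigma(\phi),\qquad \phi(t)=H\delta^2\psi\Big(\frac{t-t_j}{\delta}\Big),\qquad \tau=\tau^*,\quad F=F^*,$$
with $d$ defined by (1). It equals the rest state near both ends of the interval.

**Lemma 3.3.** There is a constant $\beta\ge1$ such that every pulse with $H\delta\le1$ satisfies
$$\|x-x^*\|\le\beta H\delta,\qquad \|d-d^*\|\le\beta H,\qquad \|\dot d\|\le\beta H/\delta,$$
and $\|d(t_j)-d^*\|=m_0H$.

**Proof.** Substitution into (1) gives
$$d=\Phi(\phi,\dot\phi)+M(\sigma(\phi))\sigma'(\phi)\ddot\phi,$$
where $\Phi$ is continuously differentiable and $\Phi(0,0)=d^*$. We have $\phi^{(i)}=O(H\delta^{2-i})$ for $i=0,\dots,3$. In particular, $(\phi,\dot\phi)$ stays in a fixed compact set, and the first two bounds follow. Differentiation gives
$$\|\dot d\|=O\big(|\dot\phi|+|\ddot\phi|+|\dot\phi\ddot\phi|+|\phi^{(3)}|\big)=O(H/\delta).$$
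Finally, $\phi=\dot\phi=0$ and $\ddot\phi=H$ at $t_j$. ∎

Let $E=\{0,1,\frac12,\frac13,\dots\}$, with the discrete topology. To each sequence $b$ with entries in $E$ we associate a motion $x_b$, with disturbance $d_b$. On $[j,j+1]$ it is at rest if $b_j=0$. Otherwise it is the pulse with
$$H=\frac1{m_0b_j},\qquad \delta=\min\Big\{1,\frac{m_0b_j^2}{\beta}\Big\}.$$
By Lemma 3.3,
$$\|x_b-x^*\|\le b_j\ \text{ on }[j,j+1],\qquad \|d_b(t_j)-d^*\|=1/b_j\ \text{ if }b_j\neq0. \tag{8}$$

The signal $x_b$ can always be read as the rest state plus the smooth noise $x_b-x^*$. If $b$ takes only finitely many values, then $x_b$ is also an admissible motion measured without noise.

For a given observer with input $y=x_b$, write
$$D_j(b)=\|\hat d(t_j)-d^*\|.$$
By causality, $D_j(b)$ depends only on $b_0,\dots,b_j$.

### C. Convergence Analysis and Lower Bounds

All theorems below concern the model (1) under Property 2.1 and Assumption 2.1.

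**Theorem 3.1.** Let $A\subset c_0^+$ be nonempty. Some observer tolerates $A$ if and only if (W) holds. More precisely:

(a) If (W) holds, there is an observer that tolerates $A$ and, when $\eta=0$, is exact after a finite time depending on the motion.

(b) If (W) fails, every observer that converges on all noise-free admissible motions diverges on $A$.

**Proof.** (a) Let $A\subset\bigcup_{i\ge1}A_i$, where the sets $A_i$ are nonempty, increasing and weakly compact. Define
$$W_i=\big\{b:\ \text{for some }a\in A_i,\ \ 0\le b_j\le i(|a_j|+|a_{j+1}|)\text{ for all }j\big\}.$$
Then $W_i\subset c_0$. Moreover, $W_i$ is pointwise closed, because every sequence in $A_i$ has a subsequence converging pointwise to an element of $A_i$.

*Gain law.* Set $\hat d=0$ on $[0,1)$. On $[j+1,j+2)$, use (5) with $h=1$ and an integer gain $k_j$, starting from $k_0=1$. Let $r_j$ be the supremum of $r(t)$ on this interval.

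Let $b^{(j)}$ record the residuals obtained with the current gain. Its $l$-th entry is $r_l$ if $l\le j$ and $k_l=k_j$, and is $0$ otherwise. At time $j+2$, set
$$k_{j+1}=\begin{cases}k_j,& b^{(j)}\in W_{k_j},\\ k_j+1,&\text{otherwise.}\end{cases} \tag{9}$$

*Convergence.* Fix an admissible motion, $a\in A$ and $\eta\in\mathcal N(a)$. Choose an integer $i\ge\max\{1,L,2K\}$ with $a\in A_i$. Whenever $k_l=i$, Lemma 3.1 gives
$$r_l\le2K(a_l+a_{l+1})\le i(a_l+a_{l+1}).$$
Thus (9) never raises the gain beyond $i$, and the gain is eventually equal to a constant $k$.

From then on $b^{(j)}\in W_k$. The pointwise limit of $b^{(j)}$ therefore lies in $W_k\subset c_0$, which means that $r(t)\to0$. This holds even if $k<L$. By (6), $\limsup\|\tilde d\|\le(k+L)\delta/2$ for every $\delta\in(0,1]$. Hence $\tilde d\to0$.

*Exactness.* Modify only the output, for $t\ge1$. If the left derivative of $z$ at $t$ exists and lies within $r(t)^{1/5}$ of $\dot g(t)$, output that derivative instead of $\dot g(t)$. Since $r\to0$, the modified observer still tolerates $A$.

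If $\eta=0$, then $\dot z=d$. For large $t$, take $\delta=r^{2/5}$ in (6), or let $\delta\to0$ if $r=0$. This gives
$$\|\dot g(t)-d(t)\|\le\big(\tfrac12(k+L)+4\big)r(t)^{2/5}\le r(t)^{1/5}.$$
So the output eventually equals $d$.

(b) Suppose an observer converges on all noise-free admissible motions and does not diverge on $A$. We derive (W).

Let $\pi$ be a finite word over $E$, of length $l$, and let $N$ be a positive integer. Call a sequence $b$ over $E$ a *$(\pi,a)$-sequence* if it begins with $\pi$ and, for each $j\ge l$, either $b_j=0$ or $b_j<a_j$. Define
$$W_{\pi,N}=\Big\{a\in[0,N]^{\mathbb N}:\ \sup_jD_j(b)\le N\text{ for every }(\pi,a)\text{-sequence }b\Big\}.$$
There are countably many such sets. We show that they are weakly compact subsets of $c_0$ and that they cover $A$.

*They are pointwise closed.* Let $a\in[0,N]^{\mathbb N}\setminus W_{\pi,N}$. Then $D_j(b)>N$ for some $j$ and some $(\pi,a)$-sequence $b$. By causality, we may replace all entries of $b$ after index $\max\{j,l\}$ by zero. The requirement that $b$ be a $(\pi,a')$-sequence then consists of finitely many strict inequalities on $a'$. These hold in a pointwise neighborhood of $a$, so that neighborhood misses $W_{\pi,N}$.

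*They lie in $c_0$.* Suppose $a\in W_{\pi,N}$ does not tend to zero. Choose a nonzero $\epsilon\in E$ such that $1/\epsilon>N+1$ and $a_j>\epsilon$ for infinitely many $j\ge l$. Let $b$ begin with $\pi$, equal $\epsilon$ at those indices, and vanish elsewhere.

This is a $(\pi,a)$-sequence with finitely many values. Hence $x_b$ is admissible, and $\hat d(t_j)-d_b(t_j)\to0$. By (8), $D_j(b)>N$ for some $j$, a contradiction.

*They cover $A$.* Fix $a\in A$, and let
$$\Omega=\prod_j\{\epsilon\in E:\ \epsilon=0\text{ or }\epsilon<a_j\}.$$
As a countable product of nonempty discrete spaces, $\Omega$ is completely metrizable. Each $D_j$ is continuous on $\Omega$, since it depends on finitely many coordinates.

The observer does not diverge on $A$, so (8) implies that $\sup_jD_j(b)<\infty$ for every $b\in\Omega$. By Baire's theorem, one of the closed sets $\{b\in\Omega:\sup_jD_j(b)\le N\}$ has an interior point. It thus contains all elements of $\Omega$ that share some initial word $\pi$ with that point. After enlarging $N$ so that $N\ge\sup_ja_j$, we obtain $a\in W_{\pi,N}$. ∎

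We next impose predefined convergence.

**Theorem 3.2.** Let $A\subset c_0^+$ be nonempty.

(a) If (C) holds, then for every rate $\rho$ there is an observer with predefined convergence at rate $\rho$ that tolerates $A$.

(b) If (C) fails, every observer with predefined convergence, at any rate, diverges on $A$.

(c) For every observer with predefined convergence and every $\epsilon>0$, there is $a\in c_0^+$ with $\sum_ja_j<\epsilon$ such that the observer diverges on $\{a\}$.

**Proof.** (a) Take $\nu$ from Remark 2.2, and put $\bar\nu(t)=\sup_{j\ge t-2}\nu_j$. Choose a continuous, strictly increasing, unbounded function $k$ with $k(0)=1$ and $k^{3/2}\bar\nu\to0$. Use the observer of Lemma 3.2.

For $a\in A$ and $\eta\in\mathcal N(a)$, we have $\|\eta\|_{[t-1,t]}=O(\bar\nu(t))$. By Lemma 3.2(b), the observer tolerates $A$.

Define
$$\alpha_3(s)=s\,\rho\big(k^{-1}(\max\{s,1\})\big),$$
which belongs to $\mathcal K_\infty$. Without noise, the error at $t>0$ vanishes unless $L>k(t)$. In that case $t<k^{-1}(L)$, and
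$$\|\tilde d(t)\|\le L\le\alpha_3(L)/\rho(t).$$
Thus (2) holds.

(b) and (c). Let the observer satisfy (2), and put $E_i=\{0,1,\frac12,\dots,\frac1i\}$. The motions $x_b$ with all entries of $b$ in $E_i$ have common bounds on $d_{\rm m}$ and $L$. They also have the same initial error. Hence there are integers $j_1<j_2<\cdots$ such that
$$\|\hat d(t_j)-d_b(t_j)\|\le1\qquad\text{whenever $b$ has entries in $E_i$ and }j\ge j_i. \tag{10}$$
Set $\nu_j=1/i$ for $j_i\le j<j_{i+1}$, and $\nu_j=1$ for $j<j_1$. Then $\nu\in c_0^+$.

Let $Z$ be any infinite set of integers $j\ge j_1$. Put $b_j=\nu_j$ for $j\in Z$, and $b_j=0$ otherwise. If $j\in Z$ and $j_i\le j<j_{i+1}$, the truncation of $b$ after index $j$ has entries in $E_i$. Causality, (8) and (10) give
$$D_j(b)\ge i-1.$$
So the noise $x_b-x^*$ makes the estimate unbounded.

If (C) fails, Remark 2.2 provides $a\in A$ with $a_j\ge\nu_j$ for infinitely many $j$. Choosing $Z$ among these indices proves (b). Choosing $Z$ so sparse that $\sum_{j\in Z}\nu_j<\epsilon$ proves (c). ∎

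**Remark 3.2.** Theorem 3.1(a) allows finite-time exactness, and Theorem 3.2(a) allows every rate. The gap between (W) and (C) therefore comes from requiring one error bound for all disturbances of a given size. It does not come from the speed of convergence.

In Theorem 3.2(a), the function $\alpha_3$ is chosen to suit the noise. The next result gives the threshold when it is prescribed.

**Theorem 3.3.** Fix a rate $\rho$ and $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$, with $\alpha_3$ convex. Suppose that
$$\kappa(t)=\alpha_3^{-1}(\rho(t))$$
is continuously differentiable and that $\dot\kappa/\kappa^2\to0$.

(a) Some observer satisfies (2) and has $\tilde d\to0$ for every admissible motion and every noise with $\kappa(t)\|\eta(t)\|\to0$.

(b) For every observer satisfying (2) and every $\epsilon\in(0,1]$, there is a smooth noise such that, at the rest state,
$$\limsup_{t\to\infty}\kappa(t)\|\eta(t)\|\le\frac{4\beta^2}{m_0^2}\,\epsilon,\qquad \limsup_{t\to\infty}\|\tilde d(t)\|\ge\epsilon .$$

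**Proof.** The derivative of $1/\kappa$ tends to zero. Hence, for each fixed $\lambda>0$,
$$\kappa(s)/\kappa(t)\to1\quad\text{as }t\to\infty,\text{ uniformly for }|s-t|\le\lambda/\kappa(t). \tag{11}$$

(a) Use Lemma 3.2 with $k=\kappa$. If $L>\kappa(t)$, convexity gives
$$\frac L{\kappa(t)}\le\frac{\alpha_3(L)}{\alpha_3(\kappa(t))}=\frac{\alpha_3(L)}{\rho(t)},$$
so (2) holds. Also $\kappa(t)^{3/2}\|\eta\|_I\le\kappa(t)\sup_I\|\eta\|$, which tends to zero by (11). Lemma 3.2(b) applies.

(b) Put $H=2\epsilon/m_0$ and $\delta_j=2\beta/(m_0\kappa(t_j))$. On each interval $[j,j+1]$ with $\delta_j\le\min\{1,1/H\}$, place the pulse of height $H$ and width $\delta_j$. Use the rest state elsewhere, and write the resulting signal as $x^*+\eta$. Lemma 3.3 and (11) give the stated bound on $\eta$.

Delete all pulses after the one on $[j,j+1]$. What remains is an admissible motion with
$$d_{\rm m}\le\|d^*\|+\beta H,\qquad L\le\beta H/\delta_j=\epsilon\kappa(t_j).$$
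By convexity, $\alpha_3(L)\le\epsilon\rho(t_j)$. By (2) and causality, $\hat d(t_j)$ is therefore within $\epsilon+o(1)$ of the disturbance of this motion at $t_j$. That disturbance is at distance $m_0H=2\epsilon$ from $d^*$. Hence $\|\hat d(t_j)-d^*\|\ge\epsilon-o(1)$. ∎

**Remark 3.3.** In [1], $\alpha_3$ is linear and $\rho$ is the observer gain. For $\rho(t)=e^t$, noise of size $o(e^{-t})$ can then be tolerated, but no observer with that guarantee tolerates all noise of size $O(e^{-t})$. With the same rate and $\alpha_3(s)=e^s-1$, the threshold moves from $e^{-t}$ to $1/t$.

## IV. Examples and Comparison

### A. Comparison of Noise Classes

**Corollary 4.1.**

(a) Every observer that converges on all noise-free admissible motions has an unbounded estimate under some smooth vanishing noise, with the robot at rest.

(b) A single observer tolerates all nonnegative sequences in $\bigcup_{p<\infty}\ell^p$. No observer with predefined convergence tolerates even all those in $\ell^1$.

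**Proof.** (a) If $c_0^+$ satisfied (W), then $c_0=c_0^+-c_0^+$ would be a countable union of weakly compact sets. By Baire's theorem one of them would contain a ball, so the closed unit ball would be weakly compact. This is false, since the sequences $(1,\dots,1,0,0,\dots)$ converge pointwise to a sequence outside $c_0$. Apply Theorem 3.1(b).

(b) The sets $\{a:\|a\|_{\ell^i}\le i\}$, $i\ge1$, cover the union. They are bounded subsets of $c_0$, and they are pointwise closed by Fatou's lemma. Apply Theorems 3.1(a) and 3.2(c). ∎

The three situations compare as follows.

| Bound on $L$ | Noise-free guarantee | Tolerable $A\subset c_0^+$ | All bounded finite-energy noise | All vanishing noise |
|---|---|---|---|---|
| Known | Convergence | Every $A$ | Yes | Yes |
| Unknown | Convergence | Exactly (W) | Yes | No |
| Unknown | Predefined convergence | Exactly (C) | No | No |

### B. A Finite-Dimensional Observer for Finite-Energy Noise

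The observer of Theorem 3.1 establishes existence for a general family $A$. For finite-energy noise, a simple feedback observer suffices. For each coordinate $i$, put $\zeta=P_i(y)-\xi$ and use
$$\dot\xi=B_i(y)+\hat d_i+3\sqrt k\,\lfloor\zeta\rceil^{1/2},\qquad \dot{\hat d}_i\in k\operatorname{Sgn}\zeta,\qquad \dot k=\frac{\zeta^2}{k}. \tag{12}$$
The initial values are arbitrary, with $k(0)>0$. The right-hand side is measurable in time, locally bounded, and upper semicontinuous in the state with compact convex values. Hence local absolutely continuous solutions exist [17].

**Theorem 4.1.** For every admissible motion and every bounded $\eta\in L^2[0,\infty)$, every maximal solution of (12) is defined on $[0,\infty)$. Its gain $k$ is bounded, and $\hat d_i(t)-d_i(t)\to0$.

**Proof.** Put $e_1=\xi-P_i(x)$ and $e_2=\hat d_i-d_i$. Then $\zeta=\eta_{P,i}-e_1$, and (3) gives
$$\dot e_1=e_2+3\sqrt k\lfloor\zeta\rceil^{1/2}+\eta_{B,i},\qquad \dot e_2\in k\operatorname{Sgn}\zeta-\dot d_i. \tag{13}$$

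*The gain is bounded.* Suppose that the nondecreasing function $k$ is unbounded on the maximal interval of existence. Then $k\ge2L$ from some time $T$ on. Define
$$u=\frac{e_1}k,\qquad v=\frac{e_2}{3k},\qquad w_1=\frac{\eta_{P,i}}k,\qquad w_2=\frac{\eta_{B,i}}k.$$
For almost every $t\ge T$,
$$\dot u=3\big(v-\lfloor u-w_1\rceil^{1/2}\big)+w_2-\frac{\dot k}ku,\qquad \dot v=-\frac\theta3-\frac{\dot k}kv,$$
where $\theta\in\operatorname{Sgn}(u-w_1)+[-\frac12,\frac12]$.

Let $s=\lfloor u\rceil^{1/2}$ and $R=(s^2+v^2)^{1/2}$, and consider
$$V=\tfrac23|u|^{3/2}-uv+\tfrac23|v|^3 .$$
Young's inequality gives $|uv|\le\frac12|s|^3+\frac{16}{27}|v|^3$. Hence $V$ lies between two positive multiples of $R^3$, and
$$u\,\partial_uV+v\,\partial_vV=|s|^3-2uv+2|v|^3\ge0 .$$
The terms containing $\dot k$ can therefore only decrease $V$. Since $|s-\lfloor u-w_1\rceil^{1/2}|\le\sqrt{2|w_1|}$, we obtain
$$\dot V\le Q+|s-v|\big(3\sqrt{2|w_1|}+|w_2|\big),\qquad Q=-3(s-v)^2+\tfrac\theta3\big(s|s|-2v|v|\big).$$

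We bound $Q$ in three cases. When $|u|>|w_1|$, symmetry allows us to assume $s>0$, and then $\theta\in[\frac12,\frac32]$.

- If $|u|>|w_1|$ and $v\le0$, then $Q\le-3R^2+\frac12(s^2+2v^2)\le-2R^2$.
- If $|u|>|w_1|$ and $v>0$, the inequality $s^2-2v^2\le3(s-v)^2-\frac12v^2$ gives $Q\le-\frac32(s-v)^2-\frac1{12}v^2$.
- If $|u|\le|w_1|$, then $|\theta|\le\frac32$ and $(s-v)^2\ge\frac12v^2-s^2$ give $Q\le-\frac12R^2+4|w_1|$.

By Young's inequality, there are absolute constants $\gamma_1,\gamma_2>0$ with
$$\dot V\le-\gamma_1R^2+\gamma_2\big(|w_1|+w_2^2\big).$$
Multiply by $\frac53V^{2/3}$, which is comparable to $R^2$, and apply Young's inequality again. For some $\gamma_3,\gamma_4>0$,
$$\tfrac{\mathrm d}{\mathrm dt}V^{5/3}\le-\gamma_3R^4+\gamma_4\big(w_1^2+w_2^4\big).$$
The last term is integrable, by (4), the inequality $k\ge k(0)$ and the hypotheses on $\eta$. Hence $u^2\le R^4$ is integrable from $T$ to the end of the maximal interval. So is
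$$\tfrac{\mathrm d}{\mathrm dt}\ln k=(u-w_1)^2 .$$
This contradicts the unboundedness of $k$.

*The error converges.* Since $k$ is bounded, $\hat d_i$ has bounded derivative and the equation for $\xi$ has at most linear growth. The solution is therefore global. Moreover,
$$\int_0^\infty\zeta^2=\tfrac12\big(k(\infty)^2-k(0)^2\big)<\infty,$$
so $\zeta$ and $e_1$ belong to $L^2[0,\infty)$.

Fix $\delta>0$ and use the weight (7) on $[t-\delta,t]$. By (13),
$$\int\omega e_2=-\int\dot\omega e_1-\int\omega\big(3\sqrt k\lfloor\zeta\rceil^{1/2}+\eta_{B,i}\big).$$
The right-hand side tends to zero, because the $L^2$ norms of $e_1$, $\zeta$ and $\eta_{B,i}$ on this window do. Since $e_2$ is $(k(\infty)+L)$-Lipschitz,
$$\limsup_{t\to\infty}|e_2(t)|\le\tfrac12\big(k(\infty)+L\big)\delta .$$
Letting $\delta\to0$ completes the proof. ∎

## V. Conclusion

For disturbance estimation without known bounds, we have characterized the vanishing noise levels that can be tolerated. Up to countable unions, the condition is weak compactness for asymptotic convergence and norm compactness when predefined convergence is also required. Thus no redesign of the observer in [1] can keep predefined convergence to zero and tolerate all bounded finite-energy noise. A gain driven by the residual does tolerate such noise, at the cost of the uniform guarantee.

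These are worst-case statements about deterministic observers and noise classes defined by size. The lower bounds use constant inputs and require noise in both position and velocity. Stochastic noise, impacts, and feedback of the estimate into the controller are not treated.
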